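# The Reflection Principle for Multiscale Information beyond Independent Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allen, Stacey and Bar-Yam showed that the complexity profile and the marginal utility of information (MUI) are reflections of each other when a system consists of independent, fully redundant blocks. We extend this principle to all systems whose irreducible dependencies are nonnegative and form a balanced hypergraph, a class containing every Markov chain. For systems represented in a modular lattice, such as systems of subspaces, we prove a second-moment inequality whose equality case is exactly reflection. In these systems, reflection for one choice of component scales already excludes negative information. We also classify reflection when descriptors must be lattice elements or random variables: in both cases it holds for every choice of scales exactly when the representation is distributive. For the original MUI of an arbitrary system, a gap remains between our necessary and sufficient conditions.

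## I. Introduction

### A. Overview

The parts of a complex system share information in overlapping ways. One can summarize this sharing by asking how much information is held at each scale. One can also ask how much of the system a short description captures. Allen, Stacey and Bar-Yam [1] formalized these questions through the complexity profile $C$ and the marginal utility of information $M$. The first is an explicit combination of joint informations. The second is defined by a linear program with a variable for every subset of components.

Two results of [1] relate these indices. By its Theorem 1, the curves enclose equal areas. Its Theorem 2, the *reflection principle*, says that they are generalized inverses if the system splits into independent blocks in which each component determines the others. Parity systems show that some hypothesis is needed. The block hypothesis, however, excludes all partial correlation, and we know of no later work that weakens it or proves a converse.

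We do both. Sections II and III fix the definitions. Section IV proves reflection for balanced systems and computes the MUI of every Markov chain. Section V proves the second-moment law for modular systems. It also gives exact reflection criteria for matroids, for systems containing their own common information, and for graphs of Markov random fields. Section VI treats descriptors that are random variables. Section VII discusses limitations and earlier work. The proofs are in the appendices.

### B. List of key concepts

- *Reflection:* Exchanging the axes of the MUI produces the complexity profile.
- *Balance:* No irreducible dependency is negative, and the positive ones form no odd cycle.
- *Representation:* The components are concrete objects, such as subspaces or random variables, which have joins and common parts.
- *Distributivity:* Joins and common parts behave, together with their information, like unions and intersections of weighted sets.

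## II. Systems

### A. Definitions

A *system* is a set $A$ of $n$ components with a nondecreasing submodular function $H:2^A\to\mathbb R$ such that $H(\emptyset)=0$. A *subsystem* is its restriction to a subset of $A$. Conditional and mutual information have their usual definitions, with $I(a;a)=H(a)$.

For nonempty $S\subseteq A$, let $w(S)$ be the information in the irreducible dependency that includes $S$ and excludes $A\setminus S$. These numbers are the unique solution of
$$H(V)=\sum_{S\cap V\ne\emptyset}w(S),\qquad V\subseteq A.\tag{1}$$
Each component has a scale $\sigma(a)>0$, and $\sigma(S)=\sum_{a\in S}\sigma(a)$.

### B. Representations

We use two kinds of representation. In each, the components are elements $x_a$ of a lattice $L$ with least element $0$. The lattice carries a strictly increasing submodular function $H$ with $H(0)=0$, and $H(V)=H(x_V)$ for $x_V=\bigvee_{a\in V}x_a$. We take $x_A$ to be the greatest element.

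In a *modular representation*, $H$ has finitely many values and
$$H(x\vee y)+H(x\wedge y)=H(x)+H(y).\tag{2}$$
Such a lattice obeys the modular law [2]. Examples include subspaces of a finite-dimensional space with $H=\dim$, and periods ordered by divisibility with $H=\log$. By (1), every system with $w\ge0$ has a modular representation by weighted sets.

In a *probabilistic representation*, the $x_a$ are finite-valued random variables, $L$ consists of the partitions of their joint support, and $H$ is Shannon entropy. Here $x\wedge y$ is the Gács–Körner common part [3], the finest variable that is a function of each of $x$ and $y$.

A representation is *distributive* if the sublattice generated by the $x_a$ is distributive and (2) holds on it. For subspaces, this means that one basis contains a basis of every $x_a$.

### C. Simple examples

Let $r,s,t$ be independent fair bits, with arithmetic modulo 2.

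- **Example A:** An open Ising chain of $n$ spins, with zero field and dimensionless coupling $K$.
- **Example B:** The three variables $(s,t),(s,r),(t,r)$.
- **Example C:** The three variables $(r,s),(r,t),(r,s+t)$.
- **Example D:** The three variables $(s,t),(s,r),(t,r+st)$.

Examples B and C are the dyadic and triadic systems of James and Crutchfield [4]. Example D is built from the Popescu–Rohrlich correlation [5]. These three have the same information function, with $w=1$ on pairs and $w=0$ elsewhere.

## III. Indices of structure

### A. Complexity profile

For $x,\lambda>0$, put
$$C(x)=\sum_{\sigma(S)\ge x}w(S),\qquad \Psi(\lambda)=\int_\lambda^\infty C(x)\,dx=\sum_Sw(S)\big(\sigma(S)-\lambda\big)_+ .$$

### B. Marginal utility of information

A *descriptor* $d$ is specified by the function $f(V)=I(d;V)$. The constraints of [1] say that $f(\emptyset)=0$, that $f$ and $g=H-f$ are nondecreasing, and that $g$ is submodular. The descriptor has cost $f(A)$ and utility $u(f)=\sum_a\sigma(a)f(a)$. Let $U$ be the least concave nondecreasing function lying above all points $(f(A),u(f))$. The MUI is $M=U'$, as in [1].

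Changing the set of descriptors gives two companion indices.

- The *relaxed* index $M^+$ requires $g$ to be subadditive instead of submodular.
- The *realized* index $M^-$ depends on a representation. In the modular case, $d\in L$ and $f(V)=H(d\wedge x_V)$. In the probabilistic case, $d$ is any finite-valued random variable jointly distributed with the components.

### C. Reflection

Let $\tilde M(x)$ be the length of $\{y\ge0:M(y)\ge x\}$. A system *reflects at* $\sigma$ if $C=\tilde M$ on $(0,\infty)$. Without qualification, this refers to the original index $M$.

By concavity,
$$\Phi(\lambda):=\sup_f\big[u(f)-\lambda f(A)\big]=\int_0^\infty(M(y)-\lambda)_+\,dy=\int_\lambda^\infty\tilde M(x)\,dx.$$
Both $C$ and $\tilde M$ are left-continuous, so reflection is equivalent to $\Phi=\Psi$. Integrating again gives
$$2\int_0^\infty\Phi=\int_0^\infty M^2,\qquad 2\int_0^\infty\Psi=Q:=\sum_{a,b\in A}\sigma(a)\sigma(b)I(a;b).\tag{3}$$
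The same statements apply to $M^\pm$, and $\Phi^-\le\Phi\le\Phi^+$.

Nonnegative information does not guarantee reflection. Take Examples B–D at unit scales. The function equal to 1 on all nonempty sets is a descriptor of cost 1 and utility 3. Thus $M$ starts at 3, although $C$ vanishes above scale 2.

## IV. Balanced systems

An *odd cycle* consists of distinct components $a_1,\dots,a_k$, with $k\ge3$ odd, and sets $S_1,\dots,S_k$ such that
$$w(S_i)>0,\qquad S_i\cap\{a_1,\dots,a_k\}=\{a_i,a_{i+1}\}$$
with indices modulo $k$. Following Berge's terminology [6], we call a system *balanced* if $w\ge0$ and it has no odd cycle.

**Theorem 1.**

(a) *If a system is balanced, then $C=\tilde M=\tilde M^+$ for every subsystem and every $\sigma$.*

(b) *If $C=\tilde M^+$ for every subsystem and every $\sigma$, then the system is balanced. For $n\le4$, the same holds with $M$ in place of $M^+$.*

Theorem 2 of [1] is the case of (a) in which the sets with $w(S)>0$ are disjoint. Part (a) also covers nested hierarchies of shared information, bipartite networks of shared bits, and Markov chains. For any information function, call $a_1,\dots,a_n$ a *Markov chain* if $I(a_1,\dots,a_{k-1};a_{k+1},\dots,a_n|a_k)=0$ for each $k$.

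**Corollary 2.** *Every Markov chain reflects at every $\sigma$. At unit scales $M$ is integer-valued, and for $1\le k\le n$,*
$$\tilde M(k)=\sum_{i=1}^{n-k+1}I(a_i;a_{i+k-1})-\sum_{i=1}^{n-k}I(a_i;a_{i+k}).$$

In Example A this becomes $\tilde M(k)=(n-k+1)J_{k-1}-(n-k)J_k$. Here $J_j=1-h_2\big((1+\tanh^jK)/2\big)$, and $h_2$ is binary entropy. Both results are proved in Appendix A.

## V. Modular systems

The conservation law of [1] fixes $\int M$. For modular systems, the next moment decides whether the two curves coincide.

**Theorem 3.** *Fix a modular representation and a single $\sigma$. Then*
$$\int_0^\infty M^2\ \ge\ \int_0^\infty (M^-)^2\ \ge\ Q,$$
*and the following are equivalent:*

1. $\int (M^-)^2=Q$;
2. $C=\tilde M^-$ *at this $\sigma$;*
3. $C=\tilde M^-$ *at every $\sigma$;*
4. *the representation is distributive.*

*Moreover, $C=\tilde M$ at $\sigma$ if and only if $\int M^2=Q$. In that case $w\ge0$, and every modular representation of the system is distributive.*

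At unit scales, $C$ records only sums of $w(S)$ over sets of equal size, so negative terms might be expected to go unnoticed. Theorem 3 shows that reflection in a modular system excludes every one of them.

Call a system *closed* if for all $V,W\subseteq A$ there is $Z\subseteq A$ with $H(Z|V)=H(Z|W)=0$ and $H(Z)=I(V;W)$. Block systems are closed. The following criteria concern the original index.

**Corollary 4.** *Fix any $\sigma$.*

(a) *A closed system reflects if and only if $w\ge0$.*

(b) *A matroid rank function reflects if and only if it is a system of independent blocks.*

(c) *Let $\Gamma$ be a graph on $A$. All finite-valued Markov random fields on $\Gamma$, with the global Markov property and Shannon entropy, reflect if and only if $\Gamma$ is a disjoint union of paths.*

The proofs occupy Appendices B–D.

## VI. Probabilistic systems

Shannon entropy need not satisfy (2), but the classification by distributivity survives.

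**Theorem 5.** *A probabilistic representation satisfies $C=\tilde M^-$ at every $\sigma$ if and only if it is distributive.*

The proof is in Appendix E. It follows that $M^-=2$ on $(0,3)$ in Example B at unit scales. In Example C, the descriptor $r$ makes $M^-$ start at 3. The original MUI cannot separate these examples, as Stacey observed [7].

Unlike Theorem 3, this theorem needs more than one $\sigma$. In Example D, every $d$ satisfies
$$\sum_aH(x_a|d)=H(s,t|d)+H(s|d)+H(t|d)+H(r|s,d)+H(r+st|t,d)\ge2H(r,s,t|d).$$
At unit scales this says $u(f)\le2f(A)$, with equality for $d=x_A$. Hence $C=\tilde M^-$. Yet the last two components share one bit and have a constant common part, because their joint support is a connected bipartite graph, an 8-cycle. Thus (2) fails for this pair.

## VII. Discussion

### A. Limits of the classification

Suppose every subsystem reflects at every $\sigma$ for the original index. Appendix A shows that $w\ge0$ and that there is no odd cycle of length three. Balance is sufficient. Neither condition is exact in general, even for *networks*: systems in which $w\ge0$ and $w$ vanishes on sets of more than two components. The graph of a network consists of the pairs with $w>0$.

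**Proposition 6.**

(a) *A network whose graph has a homomorphism to the 5-cycle reflects at every $\sigma$.*

(b) *Some network with a triangle-free graph fails to reflect at unit scales.*

Appendix F gives the proof. We do not have a structural classification of all systems that reflect for the original index.

### B. Related ideas

Kawabata and Yeung [8] found the structure of $w$ for Markov chains. Yeung, Al-Bashabsheh, Chen, Chen and Moulin [9] proved that unions of paths are the only Markov graphs that force $w\ge0$. Corollary 4(c) is the counterpart for reflection.

The chain used in Appendix C is a Harder–Narasimhan filtration; see Cornut [10] for the theory in modular lattices. Our inequality is obtained by summing the usual semistability estimates for this filtration. Most of the work lies in its equality case. Lemma 8 adapts familiar dimension criteria for distributivity of subspaces [11], and Lemma 9 uses Shapley's marginal-vector argument [12].

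For random variables, $M^-$ describes a projection of the Gray–Wyner region [13]. With two variables, Theorem 5 amounts to the classical condition that mutual information be extractable [3]. Matveev and Romashchenko [14, Theorem 7.2.A] give a closely related characterization for pairs.

## VIII. Conclusion

The reflection principle holds for many systems with partial and overlapping correlations, and for them it solves the MUI linear program explicitly. For realized descriptors, distributivity decides whether it holds at every choice of scales. For relaxed descriptors, balance decides the same question across all subsystems. The original index lies between these two, and for modular systems its second moment is an exact test.

## Appendix A: Reflection for balanced systems

Suppose $w\ge0$. The function
$$f_\lambda(V)=\sum_{S\cap V\neq\emptyset,\ \sigma(S)>\lambda}w(S)$$
is a descriptor with $u(f_\lambda)-\lambda f_\lambda(A)=\Psi(\lambda)$. Hence $\Psi\le\Phi\le\Phi^+$.

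For the reverse bound, homogeneity lets us take $\lambda=1$. Given a relaxed descriptor $f$, we need
$$G(\sigma)=\sum_Sw(S)(\sigma(S)-1)_++f(A)-\sum_a\sigma(a)f(a)$$
to be nonnegative on $[0,\infty)^A$.

**Lemma 7.** *If $w\ge0$, then $G$ has a minimizer that is the unique solution of a set of equations of the forms $\sigma(a)=0$, $\sigma(a)=1$, and $\sigma(S)=1$ with $w(S)>0$.*

*Proof.* When $\sigma(a)>1$, the derivative of $G$ in that coordinate is $H(a)-f(a)\ge0$. We may therefore minimize over $[0,1]^A$. The hyperplanes $\sigma(S)=1$ with $w(S)>0$ cut this cube into polytopes on which $G$ is affine. The minimum is attained at a vertex of one of them. ∎

We use Berge's theorem [6]: if a 0/1 matrix $B$ has no square submatrix of odd order with exactly two ones in every row and column, then every vertex of $\{x\ge0:Bx=\mathbf 1\}$ is a 0/1 vector.

*Proof of Theorem 1(a).* A forbidden submatrix splits into cycles, one of them odd. So the incidence matrix of the sets with $w>0$ satisfies Berge's hypothesis. Adding singleton rows and passing to submatrices preserve this hypothesis. Applied to the nonzero coordinates of the minimizer in Lemma 7, the theorem shows that this minimizer is the indicator of a set $Z$. By (1),
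$$\sum_Sw(S)(|S\cap Z|-1)_+=\sum_{a\in Z}H(a)-H(Z).$$
Consequently
$$G(\mathbf 1_Z)=\Big[\sum_{a\in Z}g(a)-g(Z)\Big]+\big[f(A)-f(Z)\big]\ge0.$$
Thus $\Phi^+=\Phi=\Psi$. Finally, a subsystem $A'$ has weights $w'(T)=\sum_{S\cap A'=T}w(S)$, so it is balanced too. ∎

*Proof of Theorem 1(b).* Choose $\sigma$ with distinct subset sums. Then $C$ drops by $w(S)$ at $\sigma(S)$. A reflected MUI is nonincreasing, so $w\ge0$.

Suppose there is an odd cycle of length $k$. Pass to the subsystem on its components, with unit scales. Each cycle edge now has weight at least some $\varepsilon>0$. Let $c(V)$ count the cycle edges meeting $V$, and put
$$f=f_2+\varepsilon\lfloor c/2\rfloor .$$
Then $f$ is nondecreasing, and $H-f$ is the sum of $\varepsilon\lceil c/2\rceil$ and a function of the form (1) with nonnegative weights. Both summands are nondecreasing and subadditive, so $f$ is a relaxed descriptor. But
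$$u(f)-2f(A)=\Psi(2)+\varepsilon k-\varepsilon(k-1)>\Psi(2),$$
a contradiction.

If $k=3$, then $\lceil c(V)/2\rceil=\min(|V|,2)$ is submodular, so $f$ is an ordinary descriptor. This is the only possible length when $n\le4$. ∎

*Proof of Corollary 2.* We first check the structure found in [8] from the axioms. Let $i<k<j$, and let $T$ contain $a_i,a_j$ but not $a_k$. The Markov condition, the chain rule and nonnegativity of conditional mutual information give
$$0=I(a_i;a_j|A\setminus T)=\sum_{\{a_i,a_j\}\subseteq S\subseteq T}w(S).$$
Induction on $|T|$ yields $w(T)=0$. Thus $w$ is supported on intervals. For $T=\{a_i,\dots,a_j\}$ with $i\le j$, the same expansion gives $w(T)=I(a_i;a_j|A\setminus T)\ge0$.

If an interval meets a set in exactly two points, those points are consecutive in that set. Such pairs cannot form a cycle, so Theorem 1 applies. In the displayed formula of the corollary, an interval of length $\ell$ is counted $(\ell-k+1)_+-(\ell-k)_+$ times. This is 1 if $\ell\ge k$ and 0 otherwise, as in $C(k)$. ∎

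## Appendix B: Properties of distributive representations

This appendix covers both kinds of representation. An *up-set* is a family of nonempty subsets of $A$ closed under taking supersets. Write ${\uparrow}T$ for the supersets of $T$, $\mathcal P$ for the family of all nonempty subsets, and $w(\mathcal U)=\sum_{S\in\mathcal U}w(S)$. Put
$$z_S=\bigwedge_{a\in S}x_a,\qquad z_{\mathcal U}=\bigvee_{S\in\mathcal U}z_S,\qquad z_S^*=\bigvee_{T\supsetneq S}z_T,\qquad v(S)=H(z_S)-H(z_S^*).$$
Empty joins are $0$.

Note that $x_V=z_{\mathcal U}$ for $\mathcal U=\{S:S\cap V\ne\emptyset\}$. Hence, if some weights $w'$ satisfy $H(z_{\mathcal U})=w'(\mathcal U)$ for all up-sets, then $w'=w$ by uniqueness in (1).

**Lemma 8.** *The following are equivalent:*

(a) *the representation is distributive;*

(b) *$H(z_{\mathcal U})=w(\mathcal U)$ for all up-sets $\mathcal U$;*

(c) *$v(S)\le w(S)$ for all $S$.*

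*When they hold, $w=v\ge0$.*

*Proof.* Let $S$ be minimal in $\mathcal U$, and put $\mathcal U'=\mathcal U\setminus\{S\}$. Since $z_S^*\le z_S\wedge z_{\mathcal U'}$, submodularity gives
$$H(z_{\mathcal U})-H(z_{\mathcal U'})\le v(S).\tag{4}$$
Under (a), $z_S\wedge z_{\mathcal U'}=\bigvee_{T\in\mathcal U'}z_{S\cup T}=z_S^*$, and (4) is an equality. Thus $H(z_{\mathcal U})=v(\mathcal U)$, so $v=w$ and (c) holds.

Assume (c). Every up-set lies on a chain of up-sets from the empty family to $\mathcal P$ that adds one set at a time. By (4), adding $S$ increases $H$ by at most $w(S)$. The total increase is $H(A)=w(\mathcal P)$, so all these bounds are attained. This proves (b).

Under (b),
$$H(z_{\mathcal U}\wedge z_{\mathcal V})\le w(\mathcal U)+w(\mathcal V)-w(\mathcal U\cup\mathcal V)=H(z_{\mathcal U\cap\mathcal V}).$$
Since $z_{\mathcal U\cap\mathcal V}\le z_{\mathcal U}\wedge z_{\mathcal V}$ and $H$ is strictly increasing, these two elements coincide. So $\mathcal U\mapsto z_{\mathcal U}$ is a lattice homomorphism. Its image is distributive, satisfies (2) and contains every $x_a$, which proves (a). ∎

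**Lemma 9.** *Let $F$ be a function on up-sets with $F(\emptyset)=0$. Suppose $F$ and $w-F$ are nondecreasing, and $w-F$ is submodular. Then*
$$\sum_a\sigma(a)F({\uparrow}\{a\})-\lambda F(\mathcal P)\le\Psi(\lambda).$$

*Proof.* List the nonempty subsets as $S_1,S_2,\dots$ in order of nonincreasing size. Each $\mathcal U_j=\{S_1,\dots,S_j\}$ is an up-set, and $p_j=F(\mathcal U_j)-F(\mathcal U_{j-1})$ lies in $[0,w(S_j)]$. Since $F$ is supermodular, for $a\in S_j$ we have
$$F({\uparrow}\{a\}\cap\mathcal U_j)-F({\uparrow}\{a\}\cap\mathcal U_{j-1})\le p_j.$$
For $a\notin S_j$ this difference is zero. Summing bounds the expression in the lemma by $\sum_jp_j(\sigma(S_j)-\lambda)\le\Psi(\lambda)$. ∎

**Lemma 10.** *A distributive representation satisfies $C=\tilde M^-$ at every $\sigma$.*

*Proof.* For a realized descriptor $d$, put $F(\mathcal U)=I(d;z_{\mathcal U})$, which is nondecreasing. By Lemma 8, $(w-F)(\mathcal U)=H(z_{\mathcal U}|d)$, which is nondecreasing and submodular. Lemma 9 gives $\Phi^-\le\Psi$.

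For equality, take $d=z_{\mathcal V}$ with $\mathcal V=\{S:\sigma(S)>\lambda\}$. Then $F(\mathcal U)=w(\mathcal U\cap\mathcal V)$, which attains $\Psi(\lambda)$. ∎

## Appendix C: The second-moment law

Here the representation is modular. For $e\le e'$, define
$$h_{e,e'}(z)=H(z\wedge e')-H(z\wedge e)=H\big((z\wedge e')\vee e\big)-H(e).$$
The last expression shows that this function is nondecreasing in $z$, with values in $[0,H(e')-H(e)]$. Along any chain from $0$ to $x_A$, these functions sum to $H(z)$.

We begin with a lemma that passes from pairs of components to all of them, in the manner of the Chinese remainder theorem.

**Lemma 11.** *Let $0=e_0<\dots<e_N=x_A$ and $t_j=H(e_j)-H(e_{j-1})$. Suppose there are nonempty sets $S_j\subseteq A$ such that, for all $j$ and all $a,b$, including $a=b$,*
$$h_{e_{j-1},e_j}(x_a\wedge x_b)=t_j\,\mathbf 1[a,b\in S_j].$$
*Then the representation is distributive.*

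*Proof.* We show by induction on $j$ that the family $(x_a\wedge e_j)_a$ satisfies
$$H(z_{\mathcal U})=\sum_{l\le j,\ S_l\in\mathcal U}t_l\tag{5}$$
for all up-sets. By Lemma 8 and the remark before it, (5) makes that family distributive. The case $j=0$ is trivial.

For the inductive step, use unprimed letters for the family at stage $j$ and primed letters for stage $j-1$. Write $e=e_{j-1}$, $S=S_j$, $t=t_j$ and $h=h_{e,e_j}$. Then $z'_T=z_T\wedge e$ for every set $T$.

Let $a,b\in S$. The function $h$ equals $t$ at $x_a$, $x_b$, $x_a\wedge x_b$ and $x_a\vee x_b$. By (2),
$$H\big((x_a\vee x_b)\wedge e\big)=H(x'_a)+H(x'_b)-H(x'_a\wedge x'_b)=H(x'_a\vee x'_b).$$
Strict monotonicity gives $(x_a\vee x_b)\wedge e=x'_a\vee x'_b$.

Now suppose $T\subseteq S$ is nonempty, $h(z_T)=t$ and $b\in S$. Distributivity of the primed family gives
$$(z_T\vee x_b)\wedge e\le\bigwedge_{a\in T}(x'_a\vee x'_b)=z'_T\vee x'_b.$$
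Thus $H(z_T\vee x_b)\le H(z'_T\vee x'_b)+t$. Both $H(z_T)$ and $H(x_b)$ exceed their primed values by $t$, so (2) yields
$$H(z_T\wedge x_b)\ge H(z'_T\wedge x'_b)+t.$$
Hence $h(z_{T\cup\{b\}})=t$. Starting from a singleton, we reach $h(z_S)=t$, which means $z_S\vee e=e_j$.

If $T\subseteq S$, the modular law now gives $z_T=z_T\wedge(z_S\vee e)=z_S\vee z'_T$. If $T\not\subseteq S$, some $a\in T$ has $x_a\le e$, so $z_T=z'_T$. Therefore $z_{\mathcal U}=z'_{\mathcal U}$ when $S\notin\mathcal U$. When $S\in\mathcal U$, we have
$$z_{\mathcal U}=z'_{\mathcal U}\vee z_S,\qquad z'_{\mathcal U}\wedge z_S=z'_S,$$
so $H(z_{\mathcal U})=H(z'_{\mathcal U})+t$. This proves (5). ∎

*Proof of Theorem 3.* The first inequality follows from $\Phi\ge\Phi^-$ and (3). We may assume $H(A)>0$.

*Step 1: Optimal descriptors are nested.* Write $u(d)=\sum_a\sigma(a)H(x_a\wedge d)$. This function is supermodular, by (2) and the inequality $x\wedge(d\vee e)\ge(x\wedge d)\vee(x\wedge e)$.

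There are finitely many points $(H(d),u(d))$, and only $d=x_A$ maximizes $u$. Thus $M^-$ has values $\mu_1>\dots>\mu_m>0$ between breakpoints $0=y_0<\dots<y_m=H(A)$, and vanishes afterwards. The corner at $y_i$ is attained by some $d_i\in L$.

Let $K_i$ be the set of maximizers of $u-\mu_iH$. By supermodularity it is a sublattice. It contains $d_{i-1}$ and $d_i$, and $H$ takes values in $[y_{i-1},y_i]$ on it. For $e\in K_i$, both $e\wedge d_{i-1}$ and $e\vee d_i$ belong to $K_i$. Strict monotonicity therefore forces $d_{i-1}\le e\le d_i$. In particular, $0=d_0<\dots<d_m=x_A$.

*Step 2: The inequality.* Put $h_i=h_{d_{i-1},d_i}$ and $q_{b,i}=(x_b\wedge d_i)\vee d_{i-1}$. Then
$$\sum_a\sigma(a)h_i(x_a\wedge x_b)\le\sum_a\sigma(a)h_i(x_a\wedge q_{b,i})=u(q_{b,i})-u(d_{i-1})\le\mu_ih_i(x_b).\tag{6}$$
The first inequality uses $x_b\wedge d_i\le q_{b,i}$. The last uses $d_{i-1}\in K_i$, and it is an equality only if $q_{b,i}\in K_i$.

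Also $\sum_b\sigma(b)h_i(x_b)=u(d_i)-u(d_{i-1})=\mu_i(y_i-y_{i-1})$. Multiplying (6) by $\sigma(b)$ and summing over $b$ and $i$ gives
$$Q\le\sum_i\mu_i^2(y_i-y_{i-1})=\int(M^-)^2.$$

*Step 3: The equality case.* Suppose equality holds. Then every $q_{a,i}$ lies in $K_i$. Choose a maximal chain in each $K_i$, and concatenate these chains to obtain $0=e_0<\dots<e_N=x_A$. Put $t_j=H(e_j)-H(e_{j-1})$.

If the step $e_{j-1}<e_j$ lies in $K_i$, the modular law gives
$$(x_a\wedge e_j)\vee e_{j-1}=(q_{a,i}\wedge e_j)\vee e_{j-1}\in K_i.$$
By maximality of the chain, this element is $e_{j-1}$ or $e_j$. Let $S_j$ be the set of components for which it is $e_j$. Then $h_{e_{j-1},e_j}(x_a)=t_j\mathbf 1[a\in S_j]$, and
$$\sigma(S_j)t_j=u(e_j)-u(e_{j-1})=\mu_it_j.$$
So $S_j$ is nonempty, and $\sum_j\sigma(S_j)^2t_j=\int(M^-)^2=Q$.

Monotonicity gives $h_{e_{j-1},e_j}(x_a\wedge x_b)\le t_j\mathbf 1[a,b\in S_j]$. After multiplication by $\sigma(a)\sigma(b)$ and summation over $a,b,j$, both sides equal $Q$. Every one of these inequalities is therefore an equality. By Lemma 11, the representation is distributive.

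*Step 4: The equivalences.* We have proved that statement 1 implies 4. Lemma 10 shows that 4 implies 3. Statement 3 implies 2, and 2 implies 1 by Eq. (3).

If $C=\tilde M$, then $\int M^2=Q$ by Eq. (3). Conversely, suppose $\int M^2=Q$. Then statement 1 holds for every modular representation, so each is distributive and $w\ge0$. The continuous functions $\Phi\ge\Phi^-=\Psi$ have equal integrals, and hence coincide. ∎

## Appendix D: Exact criteria for special classes

*Proof of Corollary 4(a).* Let $\operatorname{cl}V=\{a:H(a|V)=0\}$. The sets of this form, called flats, form a lattice. Its meet is intersection, its join is the closure of the union, and $H$ is strictly increasing on it. For flats $V,W$ of a closed system, the set $Z$ in the definition lies in $V\cap W$. This gives $H(V\cap W)\ge I(V;W)$, and hence (2). So $x_a=\operatorname{cl}\{a\}$ is a modular representation, and reflection implies $w\ge0$ by Theorem 3.

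Conversely, let $w\ge0$. Send a flat $V$ to $\delta V=\{S:w(S)>0,\ S\cap V\ne\emptyset\}$. By (1), this map is injective and takes joins to unions. The inclusion $\delta(V\cap W)\subseteq\delta V\cap\delta W$ is an equality, because both sides have weight $I(V;W)$. The lattice is therefore distributive.

Any descriptor satisfies $f(V)=f(\operatorname{cl}V)$, since $f$ and $H-f$ are both nondecreasing. Thus $F(\mathcal U)=f(z_{\mathcal U})$ meets the hypotheses of Lemma 9, and $\Phi\le\Psi$. The reverse inequality was shown in Appendix A. ∎

*Proof of (b).* Let $P_1,\dots,P_q$ be the parallel classes of the components of rank one. Then $Q=\sum_i\sigma(P_i)^2$. Let $Z$ be the union of the classes with $\sigma(P_i)>\lambda$. The descriptor $f(V)=I(V;Z)$ gives
$$\Phi(\lambda)\ge\sum_i(\sigma(P_i)-\lambda)_+.$$
If $H(A)<q$, this is strict for all small $\lambda>0$. Then $\int M^2>Q$, and reflection fails by (3). If $H(A)=q$, the classes are independent blocks, and Theorem 1 applies. ∎

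*Proof of (c).* A field on a union of paths becomes a Markov chain when the paths are listed consecutively, so Corollary 2 applies. Any other graph has a vertex with three neighbors or contains a cycle.

Let $s,t$ be independent fair bits. In the first case, put $(s,t)$ at the vertex and $s,t,s+t$ at three neighbors. In the second, put $s$ and $t$ at consecutive vertices of the cycle and $s+t$ at all its other vertices. Make the remaining variables constant.

After conditioning on any set of vertices, the undetermined vertices lie in one connected component of the remaining graph. The global Markov property follows. The system is represented by subspaces that include three distinct lines in a plane. This representation is not distributive, so Theorem 3 excludes reflection. ∎

## Appendix E: Reflection for random variables

*Proof of Theorem 5.* Lemma 10 proves sufficiency. For necessity, suppose $\Phi^-=\Psi$ for all positive $\sigma$. By continuity, this also holds for nonnegative $\sigma$. The supremum defining $\Phi^-$ is attained: the support lemma [15, Lemma 15.4] bounds the alphabet needed for $d$, and the resulting set of channels is compact.

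We first show that, for every nonempty $T$,
$$H(z_T)=w({\uparrow}T).\tag{7}$$
Take $\sigma=\mathbf 1_T$. For $|T|-1<\lambda<|T|$ we have $\Psi(\lambda)=(|T|-\lambda)w({\uparrow}T)$. Testing $d=z_T$ gives $H(z_T)\le w({\uparrow}T)$.

Let $d$ be optimal at $\lambda=|T|-\frac12$. The affine function $u(f)-\lambda f(A)$ lies below $\Psi$ and touches it inside this interval, so the two agree on the interval. Thus $f(A)=w({\uparrow}T)$ and $\sum_{a\in T}f(a)=|T|f(A)$.

It follows that $I(d;x_A|x_a)=0$ for each $a\in T$. The conditional law of $d$ given $x_A$ is then a function of each such $x_a$, and hence of $z_T$. So $f(A)=I(d;z_T)\le H(z_T)$, which proves (7).

Next take $\sigma=n$ on $T$, $\sigma=1$ elsewhere, and $\lambda=n|T|+1$. Only proper supersets of $T$ contribute to $\Psi$, so
$$\Psi(\lambda)=\sum_{S\supsetneq T}w(S)(|S\setminus T|-1)=\sum_{b\notin T}w\big({\uparrow}(T\cup\{b\})\big)-w({\uparrow}T)+w(T).$$
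The variable $z_T^*$ is a function of every $x_a$ with $a\in T$, and it determines $z_{T\cup\{b\}}$ for $b\notin T$. Using it as a descriptor gives
$$\Phi^-(\lambda)\ge\sum_{b\notin T}H(z_{T\cup\{b\}})-H(z_T^*).$$
Comparing these two displays and applying (7), we obtain $H(z_T)-H(z_T^*)\le w(T)$. This is condition (c) of Lemma 8. ∎

## Appendix F: Networks

*Proof of Proposition 6(a).* The equations in Lemma 7 now involve at most two variables. Since their solution is unique, each connected group of equations either fixes a variable at 0 or 1, or contains an odd cycle. The minimizer therefore has values in $\{0,\frac12,1\}$.

Let $Z$ and $Y$ be the sets where it equals $1$ and $\frac12$. For $V\subseteq Y$, put $F(V)=f(V\cup Z)-f(Z)$. If no edge joins $V\setminus W$ to $W\setminus V$, submodularity of $g$ and (1) give
$$F(V)+F(W)\le F(V\cup W)+F(V\cap W).$$

Split $Y$ into classes $Y_1,\dots,Y_5$, with edges only between cyclically consecutive classes. Write $F_{13}=F(Y_1\cup Y_3)$, and similarly for other unions. The last inequality and monotonicity give
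$$\begin{aligned}\sum_{a\in Y}F(a)&\le F_{13}+F_{24}+F_5\le F_{123}+F_{234}+F_5\\&\le F_{1234}+F_{23}+F_5\le F_{1234}+F_{235}\le2F(Y).\end{aligned}$$

Subadditivity of $g$ gives $f(a)\le F(a)+I(a;Z)$ for $a\in Y$. It also gives $\sum_{a\in Z}f(a)\le f(Z)+\sum_{a\in Z}H(a)-H(Z)$. Therefore
$$u(f)\le f(Y\cup Z)+\sum_{a\in Z}H(a)-H(Z)+\tfrac12\sum_{a\in Y}I(a;Z)=f(Y\cup Z)+\Psi(1).$$
Since $f(Y\cup Z)\le f(A)$, we conclude that $G\ge0$. ∎

*Proof of (b).* Suppose that every network with a triangle-free graph reflects at unit scales.

*Step 1: A counting identity.* Fix a finite triangle-free graph, and give weight 1 to each edge and each singleton. Let $N(a)$ be the neighborhood of $a$, and let $c(V)$ count the edges meeting $V$.

Consider any set function $\varphi$ with $\varphi(\emptyset)=0$ and
$$\Delta_{ab}\varphi(V):=\varphi(V\cup\{a,b\})-\varphi(V\cup\{a\})-\varphi(V\cup\{b\})+\varphi(V)\ge0$$
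for all distinct nonadjacent $a,b\notin V$. Put
$$\rho_a=\varphi(N(a)\cup\{a\})-\varphi(N(a)),\qquad \varphi_0(V)=\varphi(V)-\sum_{a\in V}\rho_a.$$
Adding $a$ to a set containing $N(a)$ cannot decrease $\varphi_0$. Adding it to any other set that omits $a$ increases $c$. Thus $f=c/2+\varepsilon\varphi_0$ is nondecreasing for small $\varepsilon>0$. The function $g(V)=|V|+c(V)/2-\varepsilon\varphi_0(V)$ is then also nondecreasing and submodular, since $\Delta_{ab}c=-1$ on edges and $0$ on other pairs.

Reflection gives $u(f)-2f(A)\le\Psi(2)=0$, which says
$$2\varphi(A)-\sum_a\big(\varphi(a)+\rho_a\big)\ge0.$$
By Farkas' lemma, the left side is a nonnegative combination of the linear forms $\Delta_{ab}\varphi(V)$. Regard the coefficients as measures $\nu_{ab}$ on subsets of $A\setminus\{a,b\}$. Evaluating at $\varphi(V)=\mathbf 1[V\cap S\ne\emptyset]$ gives, for every nonempty $S$,
$$|S|+\operatorname{iso}(S)-2=\sum_{\{a,b\}\subseteq S\text{ nonadjacent}}\nu_{ab}\{V:V\cap S=\emptyset\}.\tag{8}$$
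Here $\operatorname{iso}(S)$ counts the isolated vertices of the subgraph induced on $S$. Taking $S=\{a,b\}$ shows that each measure has mass 2.

*Step 2: Symmetry.* Pass to the countable universal homogeneous triangle-free graph. By compactness, the families of mass-2 Borel measures satisfying (8) for all finite nonempty $S$ form a nonempty compact convex set. The automorphism group of this graph is amenable [16], so its continuous affine action on that set has a fixed point. Fix such an invariant family.

We claim that a summand of (8) does not depend on the edges inside $S\setminus\{a,b\}$. Choose $p\in S\setminus\{a,b\}$. Find $2k$ further vertices, mutually nonadjacent and all joined to $a,b$ as $p$ is. Require the first $k$ to have the same neighbors as $p$ in $S\setminus\{a,b\}$, and the others to have none there. Such vertices exist because this extension has no triangle.

By invariance, the $2k$ indicators of lying outside $V$ have equal second moments and equal cross moments. The averages over the two groups therefore differ by $O(k^{-1/2})$ in $L^2(\nu_{ab})$. Multiply their difference by the indicator that $V$ misses $S\setminus\{p\}$, integrate, and let $k\to\infty$. This shows that deleting the edges from $p$ to $S\setminus\{a,b\}$ preserves the summand, proving the claim.

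The summand is thus a function $m(n_0,n_1,n_2,n_3)$ of the numbers of other vertices of $S$ adjacent to neither of $a,b$, to $a$ only, to $b$ only, and to both. It is nonincreasing in each argument and symmetric in $n_1,n_2$.

*Step 3: A contradiction.* Apply (8) to small graphs.

- Five isolated vertices give $m(3,0,0,0)=4/5$.
- A star with $k\ge2$ leaves gives $m(k-2,0,0,1)=2/k$.
- The graph $K_{2,3}$ gives $3=3m(1,0,0,2)+m(0,0,0,3)$. By monotonicity the two terms are at most 2 and 1, so $m(1,0,0,2)=2/3$.
- An edge and three isolated vertices give $6=3\cdot\frac45+6m(2,1,0,0)$, so $m(2,1,0,0)=3/5$.
- A 4-cycle and one isolated vertex give $4=2\cdot\frac23+4m(1,2,0,0)$, so $m(1,2,0,0)=2/3$.

For a three-vertex path and two isolated vertices, (8) now reads
$$5=\frac45+\frac12+4\cdot\frac35+2\cdot\frac23=\frac{151}{30},$$
which is false. ∎
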